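# Structured Prediction in Online Learning: The Price of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online kernel structured prediction when the model is correct for each observation taken alone, but the noise is correlated over $\tau$ consecutive rounds. With independent noise, the regret against the Bayes rule is of order $T^{3/4}$. We determine when this rate survives.

For a fixed loss with finitely many outputs, it survives arbitrary dependence, with no mixing assumption. Uniformly over losses with an implicit embedding it does not: the minimax regret is $\Theta(\min\{\tau^{1/4}T^{3/4},\,T/\sqrt{\log T}\})$. For polynomial-time learners the answer is different again. For a fixed loss, we give an efficient algorithm with regret $\tilde O(T^{3/4}+\tau^{1/3}T^{2/3})$. If learning parity with noise is hard, this is optimal up to a factor $T^{o(1)}$ for every nontrivial finite loss, including binary classification. Dependence thus opens a statistical–computational gap exactly when $\tau$ passes $T^{1/4}$.

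## 1 Introduction

In online structured prediction, a learner sees an input $x_t$, chooses an output $\hat z_t$ in a set $\mathcal Z$ with no linear structure, and pays $\Delta(\hat z_t,y_t)$ once the label $y_t$ is revealed. We compare the learner with the Bayes rule $f^*$, the best function of the current input, through the expected regret

$$R_T=\mathbb E\sum_{t=1}^T\big[\Delta(\hat z_t,y_t)-\Delta(f^*(x_t),y_t)\big].$$

Ciliberto et al. (2020) consider losses with an *Implicit Loss Embedding (ILE)*, $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$. They assume that $\mathbb E[\varphi(y)\mid x]=g^*(x)$ for some $g^*$ in a vector-valued RKHS. From $T$ i.i.d. examples, they obtain excess risk $T^{-1/4}$, however large $\mathcal Z$ is.

Boudart, Rudi and Gaillard (2024) set out to remove the i.i.d. assumption. Their algorithm *OSKAAR* has regret $\tilde O(T^{3/4})$ for arbitrary inputs. Their hypothesis is written $\mathbb E[\varphi(y_t)\mid x_t]=g^*(x_t)$, but their proof needs this identity to hold conditionally on the whole past as well. The noise must therefore be a martingale difference sequence. This excludes a common kind of dependence, in which a persistent hidden state affects many consecutive labels. We ask what can be achieved in that case.

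The usual tools for dependent data are blocking and delays (Yu, 1994; Agarwal and Duchi, 2013; Abélès et al., 2025). They divide the sample size by the mixing time $\tau$, which here gives $\tau^{1/4}T^{3/4}$. Ziemann and Tu (2022) avoid this deflation for the square loss with martingale noise. Surrogate regret bounds hold for arbitrary sequences (van der Hoeven, 2020; Sakaue et al., 2024, 2025), but under noise their benchmark can exceed the Bayes loss by an amount linear in $T$.

**Contributions.** We assume only that the noise is centred given the current input and the data at least $\tau$ rounds old. The case $\tau=T$ allows arbitrary dependence. We prove matching upper and lower bounds in four regimes.

| Losses | Learners | Lag | Minimax regret |
|---|---|---|---|
| Any fixed nontrivial finite loss | all | any $\tau$ | $\Theta(T^{3/4})$ |
| Any fixed nontrivial finite loss | polynomial time | any $\tau$ | $T^{3/4}+\tau^{1/3}T^{2/3}$, up to $T^{o(1)}$ |
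| ILE losses with at most $K$ outputs | all | $\tau=T$ | $\Theta(\min\{(\log K)^{1/4}T^{3/4},\ T/\sqrt{\log T}\})$ |
| ILE losses with any number of outputs | all | any $\tau$ | $\Theta(\min\{\tau^{1/4}T^{3/4},\ T/\sqrt{\log T}\})$ |

The lower bound in the second row assumes the standard hardness of learning parity with noise. All other bounds are unconditional.

The first row says that the Bayes risk is attained at the i.i.d. rate even when $g^*$ cannot be identified from the trajectory. The second says that efficient learners can do polynomially better than blocking, but must pay for dependence beyond $\tau=T^{1/4}$. The last two say that dependence and a large output space, each harmless alone, together raise the horizon needed for average regret $\varepsilon$ from $\varepsilon^{-4}$ to $\exp(\Theta(\varepsilon^{-2}))$.

**Paper outline.** Section 2 gives the setting and shows that *OSKAAR* can have linear regret. Section 3 treats arbitrary dependence, Section 4 the minimax rates, and Section 5 efficient learners. The proofs are in the appendix.

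## 2 Problem Setting and Background

Let $\mathcal X,\mathcal Y,\mathcal Z$ be the input, label and output spaces. The number of outputs $K=|\mathcal Z|\ge2$ is finite, but may be arbitrarily large.

**Online Learning Framework.** The data $(x_t,y_t)_{t\le T}$, with $T\ge 2$, form a stochastic process that is independent of the learner's internal randomness. The learner chooses $\hat z_t$ from $x_t$ and the previous pairs, and then observes $y_t$.

**Definition 1** (ILE; Ciliberto et al., 2020). A normalised ILE of $\Delta$ is a pair of measurable maps $\psi,\varphi$ into the unit ball of a Hilbert space $\mathcal H$ such that $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$.

By projecting $\varphi$ onto the span of $\psi(\mathcal Z)$, we may take $\mathcal H=\mathbb R^r$. Write $\varphi_t=\varphi(y_t)$. The decoder is $\operatorname{dec}(m)=\arg\min_z\langle\psi(z),m\rangle$, with ties broken in a fixed order. Its definition and the Cauchy–Schwarz inequality give

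$$\langle\psi(\operatorname{dec}(m))-\psi(\operatorname{dec}(\mu)),\mu\rangle\le 2\|m-\mu\|.\tag{1}$$

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal F$ and feature map $x\mapsto k_x$. The space $\mathcal G=\mathcal H\otimes\mathcal F$ consists of the Hilbert–Schmidt operators $g:\mathcal F\to\mathcal H$, with $g(x)=gk_x$. Fix $B\ge1$.

**Assumption $A(\tau)$.** There is $g^*\in\mathcal G$ with $\|g^*\|_{\mathcal G}\le B$ such that, for all $t\le T$,

$$\mathbb E\big[\varphi_t\mid x_t,\ (x_s,y_s)_{s\le t-\tau}\big]=g^*(x_t).$$

The assumption weakens as $\tau$ grows, and it places no restriction on the law of the inputs. Assumption $A(1)$ is the martingale condition, while $A(T)$ says only that $\mathbb E[\varphi_t\mid x_t]=g^*(x_t)$. Abélès et al. (2025) use a similar lag condition for linear bandits.

The Bayes rule is $f^*=\operatorname{dec}\circ g^*$. The upper bounds use $A(\tau)$ only through the identity

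$$\mathbb E\langle W,\varphi_t-g^*(x_t)\rangle=0\quad\text{for every bounded function } W \text{ of } x_t \text{ and } (x_s,y_s)_{s\le t-\tau}.\tag{2}$$

**Existing results.** Under $A(1)$, the argument of Boudart et al. (2024) gives $R_T=\tilde O(T^{3/4})$. They define their baseline as the best output for the realised label, which cannot be matched under noise. Their stochastic analysis treats it as a function of $x_t$, and $f^*$ is the best such function.

**Limitations of previous works.** Under $A(T)$, *OSKAAR* fails already in dimension one. Take $\mathcal Z=\mathcal Y=\{\pm1\}$, $\Delta(z,y)=-zy$ and $k(x,x')=xx'$. Let the inputs be i.i.d., equal to $1/2$ with probability $3/5$ and to $1$ otherwise. A hidden coin is tossed once.

- With probability $1/4$, the label is always $+1$ at $x=1/2$ and $-1$ at $x=1$.
- Otherwise, the label is a fresh fair sign at $x=1/2$ and is $+1$ at $x=1$.

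This process is stationary and $\mathbb E[y_t\mid x_t]=x_t/2$, so $f^*\equiv1$. For any regularisation, *OSKAAR* predicts the sign of the random walk $\sum_{s<t}x_sy_s$. Its drift is $-1/10$ in the first case and $2/5$ in the second. Apart from $O(1)$ rounds in expectation, the prediction is therefore $-1$ in the first case and $+1$ in the second. The first case costs $2/5$ per round, so $R_T\ge T/10-O(1)$.

## 3 A General Algorithm for Arbitrarily Dependent Data

### 3.1 Introducing the Algorithm: *GAD*

In the example above, a single trajectory does not determine $g^*$. We therefore do not estimate it. We instead apply exponential weights to the target loss of the decoders.

> **Algorithm 1: *GAD* – Gaussian Aggregation of Decoders**
>
> **Input:** $\sigma,\eta>0$. Let $\pi_1$ be the law of a centred Gaussian process $h:\mathcal X\to\mathbb R^r$ with independent coordinates of covariance $\sigma^2k$.
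>
> For $t=1,\dots,T$:
> 1. Receive $x_t$, draw $h\sim\pi_t$ and predict $\hat z_t=\operatorname{dec}(h(x_t))$.
> 2. Observe $y_t$ and set $\pi_{t+1}(dh)\propto e^{-\eta\Delta(\operatorname{dec}(h(x_t)),\,y_t)}\,\pi_t(dh)$.

### 3.2 Regret Bound of *GAD*

**Theorem 1** (Regret without Mixing). Under $A(T)$, Algorithm 1 with $\sigma^2=B/\sqrt{2T\log K}$ and $\eta=B/(\sigma\sqrt T)$ satisfies

$$R_T\le2\sqrt B\,(2\log K)^{1/4}\,T^{3/4}.$$

The proof, in Appendix A, uses the Gaussian perturbation of the decoder from PAC-Bayesian structured prediction (McAllester, 2007). The learner is compared, path by path, with policies that are fixed functions of $x_t$. The model is applied only to those policies, so dependence plays no role.

**Computation time.** Sampling from $\pi_t$ is a non-convex problem. Theorem 5 shows that this difficulty is inherent.

## 4 Minimax Regret Bounds

The appeal of the ILE framework is that its bounds do not involve $K$. The following two bounds keep this property.

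**Theorem 2** (Bounds Independent of the Output Space).

(a) Under $A(\tau)$, some learner has $R_T\le\sqrt{8B}\,\tau^{1/4}T^{3/4}$.

(b) Under $A(T)$, some learner has $R_T\le CBT/\sqrt{\log T}$, where $C$ is an absolute constant.

Part (a) is the standard interleaving argument (Weinberger and Ordentlich, 2002). Part (b) aggregates random partitions of $\mathcal X$. Both are proved in Appendix B.

These bounds are sharp, and so is Theorem 1. Fix $B=2$. Let $\mathcal V_T(\tau,K)$ be the supremum, over kernels and normalised ILE losses with at most $K$ outputs, of

$$\inf_{\text{learners}}\ \sup_{\text{processes satisfying }A(\tau)}R_T .$$

Here the learner knows the kernel and the embedding, and has unlimited computation. The value $K=\infty$ allows any finite number of outputs.

**Theorem 3** (Minimax Regret). For all $T\ge2$, $1\le\tau\le T$ and $K\ge2$, up to absolute constants,

$$\mathcal V_T(\tau,\infty)\asymp\min\Big\{\tau^{1/4}T^{3/4},\ \frac{T}{\sqrt{\log T}}\Big\},\qquad 
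\mathcal V_T(T,K)\asymp\min\Big\{(\log K)^{1/4}T^{3/4},\ \frac{T}{\sqrt{\log T}}\Big\}.$$

The lower bounds hold for identically distributed observations that form independent blocks of length at most $\tau$.

The usual lower bound for estimation from dependent data repeats each observation $\tau$ times. It does not work here, because an online learner profits from repetition. We need dependence that hides $g^*$ but cannot be exploited.

In Appendix C, an output carries a list of keys. Each block reveals one key. The labels reward all the other keys, and penalise the revealed one by the amount that cancels this reward on average. The loss is built so that avoiding the penalty never helps.

The factor $\sqrt{\log T}$ comes from addressing exponentially many inputs with a matrix of bounded Frobenius norm. This device is due to Daniely and Granot (2024) and Magen and Shamir (2023), who use it to study uniform convergence for Lipschitz functions of vector-valued linear predictors.

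## 5 Polynomial-Time Online Structured Prediction

### 5.1 Regret Bound

Algorithm 2 below accesses $\mathcal Z$ only through $\operatorname{dec}$ and $\psi$. It therefore applies to exponentially large output spaces of moderate embedding dimension $r$. Let $D=r\lceil r\log_2(1+2T^2)\rceil$. We assume $D\le T$, since the next bound is otherwise vacuous.

**Theorem 4** (Regret Bound of *TILDE*). Under $A(\tau)$, Algorithm 2 with

$$\beta=\frac1B\min\Big\{D^{1/2}T^{1/4},\Big(\frac{DT}{\tau}\Big)^{1/3}\Big\},\qquad \eta=\min\Big\{\frac1{8\beta\sqrt T},\frac1{32\beta^2B\tau}\Big\}$$

satisfies

$$R_T\le21B\big(D^{1/2}T^{3/4}+D^{2/3}\tau^{1/3}T^{2/3}\big).$$

Each round takes $O(r^2\log^2T)$ decoder calls and $\operatorname{poly}(r,T)$ arithmetic operations and kernel evaluations.

The matching lower bound rests on the following standard assumption (Blum et al., 1993). Write $\chi_S(v)=\prod_{i\in S}v_i$.

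**Assumption LPN.** Let $S\subseteq[n]$ be uniform. Consider independent samples $(v,c)$, where $v$ is uniform on $\{\pm1\}^n$ and $c$ is $\chi_S(v)$ flipped with probability $1/4$. Polynomial-size circuits distinguish polynomially many such samples from uniform ones only with advantage $n^{-\omega(1)}$.

Call a loss *nontrivial finite* if $\mathcal Z$ and $\mathcal Y$ are finite, its values are rational, and no output is optimal for every label. A *polynomial-time learner* is given $T$, $\tau$ and a circuit for the kernel, and runs in time polynomial in $T$ and the size of that circuit.

**Theorem 5** (Lower Bounds for Every Loss). Fix a nontrivial finite loss, a normalised ILE of it, and $B=2$.

(a) There is $c>0$ such that, for every $T$ and a suitable kernel, every learner has $R_T\ge cT^{3/4}$ on some i.i.d. process satisfying $A(1)$.

(b) Assume LPN. Fix a polynomial-time learner and $\delta>0$. For all large $T$ and all $1\le\tau\le T$, some kernel and some process satisfying $A(\tau)$ give $R_T\ge\tau^{1/3}T^{2/3-\delta}$.

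These theorems are proved in Appendices D and E. Under arbitrary dependence, the optimal regret for a fixed loss is thus $\Theta(T^{3/4})$, while efficient learners suffer $T^{1-o(1)}$.

**Calibration of $\tau$.** One can run the algorithm with lags $1,2,4,\dots$ and combine the $O(\log T)$ copies by exponential weights. This costs $\tilde O(\sqrt T)$, so $\tau$ need not be known.

**Mixing processes.** Suppose that $A(T)$ holds, and that the joint law of $(x_t,y_t)$ and $(x_s,y_s)_{s\le t-\tau}$ is within total variation distance $T^{-2}$ of the product of its marginals. Then (2) holds up to an error $4T^{-2}\sup\|W\|$. The proof of Theorem 4 uses only vectors of norm $O(T)$, so the bound increases by $O(1)$. This covers geometrically $\beta$-mixing processes, with $\tau$ of the order of the mixing time multiplied by $\log T$.

### 5.2 Algorithm Design

The algorithm splits its current estimate as $g_t(x_t)=m_t+u_t$. The part $m_t$ is computed from data at least $\tau$ rounds old, so the model applies to it. The part $u_t$ collects the recent updates and may be correlated with the present noise.

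A delayed algorithm would discard $u_t$ and pay for this correlation. We instead make the randomised prediction *linear* in $u_t$. The correlation then appears with the same sign in the learner's loss and in the regret of gradient descent, and the two terms match exactly.

A linear response requires probability mass that can be moved in either direction. The next lemma provides it.

**Lemma 1** (Design). Let $0<\beta\le T$, $\varepsilon=2D/\beta$ and $m\in\mathbb R^r$. Put $z_0=\operatorname{dec}(m)$, $d(z)=\psi(z)-\psi(z_0)$ and $\gamma(z)=\langle d(z),m\rangle\ge0$. With $O(r^2\log^2T)$ decoder calls, one can deterministically compute weights $q\ge0$ on at most $D/r$ outputs other than $z_0$, such that

$$\sum_zq(z)\le\tfrac12,\qquad\sum_zq(z)\gamma(z)\le\tfrac\varepsilon2 .$$

Moreover, $\bar a=\psi(z_0)+\sum_zq(z)d(z)$ and $\Lambda=2\beta\sum_zq(z)d(z)d(z)^\top$ satisfy, for all $z\in\mathcal Z$ and $e\in\mathbb R^r$,

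$$\langle\bar a-\psi(z),m+e\rangle\le2\varepsilon+\|e\|^2/T+\langle e,\Lambda e\rangle.\tag{3}$$

This is a variant of inverse gap weighting for contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020), and in particular of the reweighted designs of Zhu et al. (2022). Inverse-margin weights also appear in updates for learning with Massart noise (Diakonikolas and Zarifis, 2024). What is new here is to freeze the design at the delayed estimate and tilt it with the recent updates.

> **Algorithm 2: *TILDE* – Tilted Inverse-gap Learning with DElay**
>
> **Input:** $\tau,B,\beta,\eta$. Set $g_s=0$ for $s\le1$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$. Set $m_t=g_{t-\tau+1}(x_t)$ and $u_t=g_t(x_t)-m_t$.
> 2. Apply Lemma 1 to $m_t$ to obtain $d_t,q_t,\Lambda_t$.
> 3. Predict each $z\ne\operatorname{dec}(m_t)$ with probability $q_t(z)\big(1-2\beta\langle d_t(z),u_t\rangle\big)$. With the remaining probability, predict $\operatorname{dec}(m_t)$.
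> 4. Observe $y_t$. Let $g_{t+1}$ be the projection of $g_t+\eta\,\Lambda_t(\varphi_t-m_t)\otimes k_{x_t}$ onto the ball of radius $B$ in $\mathcal G$.

**Limitations.** Unlike *OSKAAR*, the learners of Theorems 1, 2(b) and 4 use the embedding explicitly. The bounds hold in expectation, and the lower bounds take the worst case over kernels. We do not determine $\mathcal V_T(\tau,K)$ when $\tau$ and $K$ are both restricted and both grow with $T$.

# APPENDIX

We use three standard facts.

**(F1)** The expected maximum of $M$ centred Gaussian variables, each of variance at most $v$, is at most $\sqrt{2v\log M}$.

**(F2)** Let $w_{t+1}$ be the projection of $w_t+\eta\nabla_t$ onto a closed convex subset of a Hilbert space. For every $w$ in that set (Zinkevich, 2003),

$$\sum_t\langle w-w_t,\nabla_t\rangle\le\frac{\|w-w_1\|^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2.$$

**(F3)** Let $U$ be a fair sign. Given $U$, draw $\nu$ independent signs of mean $\varepsilon U$, where $0<\varepsilon\le1/2$. If $c\in[-1,1]$ is computed from these signs and independent randomness, then $\mathbb E[cU]\le\varepsilon\sqrt{3\nu/2}$. This follows from Pinsker's inequality, because each sign contributes divergence $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$.

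## A Proof of Theorem 1: Regret without Mixing

**Lemma 2** (Gaussian Aggregation). Let $\pi_1$ be the law of $M$ independent centred Gaussian processes of covariance $\sigma^2k$, where $k$ is any kernel with separable RKHS $\mathcal F$. Fix a data sequence. Let $\ell_t(h)\in[-1,1]$ be measurable functions of $h(x_1),\dots,h(x_t)$, and let $\pi_{t+1}\propto e^{-\eta\ell_t}\pi_t$ with $\eta=U/(\sigma\sqrt T)$. Then every $u\in\mathcal F^M$ of norm at most $U$ satisfies

$$\sum_t\mathbb E_{h\sim\pi_t}\ell_t(h)\le\mathbb E_{h\sim\pi_1}\sum_t\ell_t(u+h)+\frac{U\sqrt T}\sigma .$$

*Proof.* Hoeffding's lemma and the Donsker–Varadhan formula give, for every law $\rho$,

$$\sum_t\mathbb E_{\pi_t}\ell_t\le-\frac1\eta\log\mathbb E_{\pi_1}e^{-\eta\sum_t\ell_t}+\frac{\eta T}2\le\mathbb E_\rho\sum_t\ell_t+\frac{\mathrm{KL}(\rho\|\pi_1)}\eta+\frac{\eta T}2 .$$

Realise $h$ as a series in an orthonormal basis of $\mathcal F$, with independent $N(0,\sigma^2)$ coefficients. The series converges almost surely at each $x$. Adding $u$ shifts the coefficients, so the law $\rho$ of $u+h$ has $\mathrm{KL}(\rho\|\pi_1)\le U^2/(2\sigma^2)$. Substituting $\eta$ proves the claim. ∎

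*Proof of Theorem 1.* Apply Lemma 2 with $u=g^*$, $U=B$ and $\ell_t(h)=\Delta(\operatorname{dec}(h(x_t)),y_t)$.

For fixed $h$, the policy $f_h=\operatorname{dec}\circ(g^*+h)$ is a function of the input alone. By (2), its expected excess loss in round $t$ is

$$\mathbb E\langle\psi(f_h(x_t))-\psi(f^*(x_t)),g^*(x_t)\rangle\le\mathbb E\langle\psi(f^*(x_t))-\psi(f_h(x_t)),h(x_t)\rangle,$$

where the inequality uses the definition of $f_h$.

Now average over $h\sim\pi_1$, which is independent of the data. The term containing $f^*$ vanishes, and (F1) bounds the other by $\sigma\sqrt{2\log K}$. Hence

$$R_T\le\sigma T\sqrt{2\log K}+B\sqrt T/\sigma.$$

The choice of $\sigma$ gives the theorem. ∎

## B Proof of Theorem 2: Bounds Independent of the Output Space

**Part (a).** Let $\eta=B\sqrt{\tau/T}$. We may assume $\eta\le1$, since otherwise the bound exceeds $2T$. Set $g_t=0$ for $t\le\tau$ and

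$$g_{t+\tau}=g_t+\eta(\varphi_t-g_t(x_t))\otimes k_{x_t}.$$

Predict $\operatorname{dec}(g_t(x_t))$. The error $e_t=g^*(x_t)-g_t(x_t)$ is admissible in (2), so

$$\mathbb E\|g_{t+\tau}-g^*\|^2\le\mathbb E\|g_t-g^*\|^2-2\eta\,\mathbb E\|e_t\|^2+\eta^2(\mathbb E\|e_t\|^2+1).$$

Summing over $t$ gives $\sum_t\mathbb E\|e_t\|^2\le\tau B^2/\eta+\eta T=2B\sqrt{\tau T}$. By (1) and (2), $R_T\le2\sum_t\mathbb E\|e_t\|$. The Cauchy–Schwarz inequality concludes.

**Part (b).** We may assume $B\le\sqrt{\log T}$. Let $M=\lceil T^{1/8}\rceil$ and $\sigma=T^{-1/8}$.

**Step 1: The learner.** Each $h:\mathcal X\to\mathbb R^M$ defines an expert. It assigns an input $x$ to the cell $i_h(x)=\arg\max_ih_i(x)$. In each cell, it runs projected gradient descent on $\operatorname{conv}\psi(\mathcal Z)$, with losses $\langle\cdot,\varphi_t\rangle$ and step $2\sqrt{M/T}$. It predicts a random output whose mean embedding is the current iterate.

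By (F2), the expert's regret against any assignment of outputs to cells is at most $2\sqrt{MT}$. The learner aggregates these experts by Lemma 2, with kernel $k+1$ and $U=B^2\sqrt{2M}$.

**Step 2: A good partition.** Sudakov's inequality states that a bounded set $S\subset\mathbb R^r$ has an $\varepsilon$-net of log-cardinality at most $C_0(\mathbb E\sup_{s\in S}\langle s,G\rangle)^2/\varepsilon^2$, where $G$ is standard Gaussian (Vershynin, 2018, Section 7.4).

For $S=g^*(\mathcal X)$, the expectation is at most $\mathbb E\|(g^*)^\top G\|_{\mathcal F}\le B$. So $S$ has an $\varepsilon$-net $c_1,\dots,c_M\in S$ with $\varepsilon=O(B/\sqrt{\log T})$. Define

$$u_i(x)=\langle c_i,g^*(x)\rangle-\tfrac12\|c_i\|^2=\tfrac12\|g^*(x)\|^2-\tfrac12\|g^*(x)-c_i\|^2.$$

In the RKHS of $k+1$, we have $\|u_i\|^2\le B^4+B^4/4$, so $\|u\|\le U$.

Let $i=i_{u+h}(x)$, and let $c_j$ be a net point nearest to $g^*(x)$. Then $\|g^*(x)-c_i\|^2\le\varepsilon^2+2(h_i(x)-h_j(x))$. By (F1),

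$$\mathbb E_{h\sim\pi_1}\|g^*(x)-c_{i_{u+h}(x)}\|^2\le\varepsilon^2+4\sigma\sqrt{\log M}.$$

**Step 3: Conclusion.** Compare the expert $u+h$ with the assignment $i\mapsto\operatorname{dec}(c_i)$. For fixed $h$, this comparator is a function of the input alone, so (1) and (2) apply. Therefore

$$R_T\le2T\big(\varepsilon+2\sqrt\sigma(\log M)^{1/4}\big)+2\sqrt{MT}+\frac{B^2\sqrt{2MT}}\sigma=O\Big(\frac{BT}{\sqrt{\log T}}\Big).\qquad∎$$

## C Proof of Theorem 3: Minimax Regret

The upper bounds are Theorems 1 and 2. Both lower bounds follow from one construction.

**Proposition 1.** Let $2\le n\le N$ be integers with $N\ge4$. Put $M=\lceil18T/N^2\rceil$ and $b=\lceil4T/(nN)\rceil$, and assume $M\le e^{N/8}$. There are a kernel and a normalised ILE loss with $M2^{nM}$ outputs such that every learner has

$$R_T\ge\frac T{48\sqrt N}$$

on some process satisfying $A(b)$ with $B=2$.

*Proof.* Put $\varepsilon=N^{-1/2}\le1/2$ and $\alpha=\varepsilon\sqrt n\le1$.

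**Step 1: The loss and the kernel.** Choose unit vectors $v_1,\dots,v_M\in\mathbb R^N$ with pairwise inner products at most $1/2$. They can be chosen greedily in $\{\pm N^{-1/2}\}^N$, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-N/8}$ of that set.

A *key* is an element of $\mathcal U=\{\pm1\}^M$. Let $\mathcal Z=[M]\times\mathcal U^n$ and $\mathcal H=\mathbb R^N\oplus\mathbb R^{[n]\times\mathcal U}\oplus\mathbb R^n$. Denote the standard bases of the last two summands by $(e_{l,w})$ and $(f_l)$. Define the unit vectors

$$\psi(a,u)=-\frac1{\sqrt3}\Big(v_a,\ \frac1{\sqrt n}\sum_{l=1}^ne_{l,u_l},\ \frac1{\sqrt n}\sum_{l=1}^nu_l(a)f_l\Big).$$

Labels are vectors in the unit ball of $\mathcal H$, and $\varphi$ is the identity. Let $\mathcal X=[N]\times[M]$, with feature map $k_{(j,a)}=(\mathbf e_j,v_a)/\sqrt2$, where $(\mathbf e_j)$ is the standard basis of $\mathbb R^N$.

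**Step 2: The process.** Fix keys $U_{j,l}\in\mathcal U$ for $j\in[N]$ and $l\in[n]$. Cut time into blocks of length $b$. For each block, draw $(J,I)$ independently and uniformly from $[N]\times[n]$.

In each round $t$ of that block, draw $a_t$ uniformly from $[M]$. Then draw $\xi_t\in\{\pm1\}^n$ with independent coordinates of means $\varepsilon U_{J,l}(a_t)$. Set $x_t=(J,a_t)$ and

$$\varphi_t=\frac1{\sqrt3}\Big(2\varepsilon v_{a_t},\ \alpha\,e_{I,U_{J,I}},\ \frac{\xi_t}{2\sqrt n}-\frac\alpha2U_{J,I}(a_t)f_I\Big).$$

Each of the three components in the bracket has norm at most $1$, so $\|\varphi_t\|\le1$.

Since $\varepsilon/(2\sqrt n)=\alpha/(2n)$, the third component has mean zero given $x_t$. Thus

$$g^*(j,a)=\frac1{\sqrt3}\Big(2\varepsilon v_a,\ \frac\alpha n\sum_le_{l,U_{j,l}},\ 0\Big).$$

This is linear in $k_{(j,a)}$, and

$$\|g^*\|_{\mathcal G}^2\le\tfrac23\big(4\varepsilon^2N+N\alpha^2/n\big)=\tfrac{10}3\le4.$$

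The rounds up to $t-b$ belong to earlier blocks, so $A(b)$ holds.

**Step 3: The penalty cannot be avoided.** The output $z_t^\circ=(a_t,(U_{J,l})_l)$ is a function of $x_t$, so its expected loss is at least that of $f^*(x_t)$. It suffices to bound the regret against $z_t^\circ$ from below.

Write $\hat z_t=(a,u)$ and $c_l=u_l(a)U_{J,l}(a_t)\in\{\pm1\}$. Averaging over $\xi_t$ alone gives

$$\frac3\varepsilon\,\mathbb E_{\xi_t}\big[\Delta(\hat z_t,y_t)-\Delta(z_t^\circ,y_t)\big]
=2(1-\langle v_a,v_{a_t}\rangle)+\mathbb 1\{u_I\ne U_{J,I}\}-\frac{1-c_I}2+\frac1{2n}\sum_l(1-c_l).$$

If $c_I=-1$, then $a\ne a_t$ or $u_I\ne U_{J,I}$, and one of the first two terms is at least $1$. The first three terms therefore always have a nonnegative sum. The regret in round $t$ is thus at least

$$\frac\varepsilon{6n}\sum_l\mathbb E[1-c_l].\tag{4}$$

**Step 4: Unrevealed keys cannot be guessed.** Now draw all keys independently and uniformly. Fix $l$ and condition on $I\ne l$, an event of probability at least $1/2$. There are at most $T/b\le nN/4$ earlier blocks. Hence, with probability at least $3/4$, none of them has indices $(J,l)$.

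Condition further on all block indices and inputs, and suppose that no earlier block has indices $(J,l)$. The bit $U_{J,l}(a_t)$ then affects the past only through the signs $\xi_{s,l}$ in the $\nu_t$ rounds $s<t$ with $x_s=x_t$. By (F3), the conditional mean of $c_l$ is at most $\varepsilon\sqrt{3\nu_t/2}$.

The count $\nu_t$ is independent of $I$, and

$$\mathbb E\nu_t\le\frac{b-1}M+\frac T{NM}\le\frac{3T}{NM}.$$

By Jensen's inequality,

$$\mathbb E[c_l\mid I\ne l]\le\frac14+\sqrt{\frac{9T}{2N^2M}}\le\frac34 .$$

So $\mathbb E[1-c_l]\ge1/8$, and (4) is at least $\varepsilon/48$ on average over the keys. Sum over $t$, and fix keys for which the regret is at least its average. ∎

*Proof of Theorem 3.* Let $N_0=\lceil8\log(18T)\rceil$. Every $N\ge N_0$ satisfies $M\le18T\le e^{N/8}$.

**Case 1: Lag $\tau$.** Take $n=N=\max\{N_0,\lceil2\sqrt{T/\tau}\rceil\}$. Then $b\le\tau$, and Proposition 1 gives the first lower bound.

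**Case 2: At most $K$ outputs.** For $K\ge8$, put $L=\lfloor\frac13\log_2K\rfloor$. Take $n=2$ and $N=\max\{N_0,\lceil\sqrt{18T/L}\rceil\}$. Then $M\le L$, so the number of outputs is $M4^M\le8^L\le K$. Proposition 1 gives the second lower bound. For $K<8$, apply Theorem 5(a) to $\Delta(z,y)=-zy$. ∎

## D Proof of Theorem 4: Regret Bound of *TILDE*

*Proof of Lemma 1.*

**Step 1: The procedure.** Start from $q=0$. Let

$$V=T^{-1}\mathrm{Id}+\beta\sum_zq(z)d(z)d(z)^\top,$$

and let $w_1,\dots,w_r$ be the columns of $V^{-1/2}$. Test whether

$$s\langle d(z),w\rangle\le\frac{\gamma(z)+\varepsilon}r+\frac{s^2}4\qquad\text{for all }z\in\mathcal Z,\ w\in\{\pm w_1,\dots,\pm w_r\},\ s\in2^{\mathbb Z}.\tag{5}$$

If some $z$ violates (5), increase $q(z)$ by $r/(\beta(\gamma(z)+\varepsilon))$, update $V$ and repeat. Otherwise stop. The output $z_0$ never violates (5).

For given $(w,s)$, it suffices to test $z=\operatorname{dec}(m/r-sw)$. Since $|\langle d(z),w\rangle|\le2\sqrt T$, only values $s\in(\varepsilon/(2r\sqrt T),\,8\sqrt T)$ can give a violation. Each test therefore takes $O(r\log T)$ decoder calls.

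**Step 2: Termination.** By the AM–GM inequality, a violation implies

$$\langle d(z),V^{-1}d(z)\rangle\ge\langle d(z),w\rangle^2>(\gamma(z)+\varepsilon)/r.$$

So each update more than doubles $\det V$. It also adds mass at most $r/(\beta\varepsilon)=r/(2D)$.

After $D/r$ updates, the total mass would be at most $1/2$, and hence $V\preceq(T^{-1}+2\beta)\mathrm{Id}$. The determinant would have grown by a factor of at most $(1+2T^2)^r\le2^{D/r}$, a contradiction.

There are thus fewer than $D/r$ updates. Each adds at most $r/\beta$ to $\sum_z q(z)\gamma(z)$. This proves the two bounds on $q$.

**Step 3: Inequality (3).** Rounding $|s|$ up to a power of two, (5) gives, for every real $s$,

$$s\langle d(z),w_i\rangle\le(\gamma(z)+\varepsilon)/r+s^2.$$

Write $-e=\sum_is_iw_i$, so that $\sum_is_i^2=\langle e,Ve\rangle$. Summing over $i$ yields

$$\langle\psi(z_0)-\psi(z),m+e\rangle=-\gamma(z)-\langle d(z),e\rangle\le\varepsilon+\|e\|^2/T+\tfrac12\langle e,\Lambda e\rangle .$$

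Also, $s\le\beta s^2+1/(4\beta)$ for all real $s$. Hence

$$\langle\bar a-\psi(z_0),m+e\rangle\le\frac\varepsilon2+\frac12\langle e,\Lambda e\rangle+\frac1{8\beta}.$$

Add the two inequalities and use $1/(8\beta)\le\varepsilon/2$. ∎

*Proof of Theorem 4.* Since $D\le T$ and $B\ge1$, we have $\beta\le T$, so Lemma 1 applies.

**Step 1: The probabilities are valid.** Let $\nabla_t=\Lambda_t(\varphi_t-m_t)\otimes k_{x_t}$. We have $\|\Lambda_t\|\le4\beta$ and $\|m_t\|\le B$, so $\|\nabla_t\|\le8\beta B$. Projection is nonexpansive, hence

$$\|u_t\|\le8\beta B\eta\tau\le1/(4\beta).$$

It follows that $|2\beta\langle d_t(z),u_t\rangle|\le1$. The probabilities in line 3 of the algorithm therefore lie in $[0,2q_t(z)]$, and their sum is at most $1$.

Given the data, the mean of $\psi(\hat z_t)$ is $\bar a_t-\Lambda_tu_t$. Moreover,

$$|\langle\Lambda_tu_t,m_t\rangle|\le\sum_zq_t(z)\gamma_t(z)\le\varepsilon/2.\tag{6}$$

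**Step 2: Matching the correlated term.** Let $e_t=g^*(x_t)-m_t$, so that $\|e_t\|\le2B$. The quantities $m_t,\bar a_t,\Lambda_t,e_t$ depend only on $x_t$ and the data up to round $t-\tau$. Applying (2), then (3), then (2) again,

$$\begin{aligned}
\mathbb E\langle\bar a_t-\psi(f^*(x_t)),\varphi_t\rangle
&\le2\varepsilon+4B^2/T+\mathbb E\langle e_t,\Lambda_te_t\rangle\\
&=2\varepsilon+4B^2/T+\mathbb E\langle e_t,\Lambda_t(\varphi_t-m_t)\rangle .
\end{aligned}$$

Identity (2) does not apply to $u_t$. Instead, (6) gives, path by path,

$$-\langle\Lambda_tu_t,\varphi_t\rangle\le\varepsilon/2-\langle u_t,\Lambda_t(\varphi_t-m_t)\rangle .$$

Since $e_t-u_t=g^*(x_t)-g_t(x_t)$, adding the two bounds gives

$$\mathbb E\big[\Delta(\hat z_t,y_t)-\Delta(f^*(x_t),y_t)\big]\le\tfrac52\varepsilon+4B^2/T+\mathbb E\langle g^*-g_t,\nabla_t\rangle_{\mathcal G}.$$

The last term is the regret of gradient descent *without* delay.

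**Step 3: Conclusion.** By (F2) and the choice of $\eta$,

$$R_T\le\frac{5DT}\beta+4B^2+8\beta B^2\sqrt T+16\beta^2B^3\tau .$$

We may assume $B\le T^{1/4}$, since otherwise the claimed bound exceeds $2T$. Then $4B^2\le4BT^{3/4}$. Substituting $\beta$ gives

$$R_T\le17BD^{1/2}T^{3/4}+21BD^{2/3}\tau^{1/3}T^{2/3}.$$

Finally, each $g_t$ is a kernel expansion over the past inputs, so it can be evaluated and projected in polynomial time. ∎

## E Proof of Theorem 5: Lower Bounds for Every Loss

### E.1 Reduction to Predicting a Sign

The Bayes risk $q\mapsto\min_z\mathbb E_{y\sim q}\Delta(z,y)$ is concave and piecewise affine on the simplex. It is not affine, since otherwise an output optimal for the uniform distribution would be optimal for every label. There is therefore a segment $(q_s)_{s\in[-1,1]}$, with rational endpoints, on which its only kink is at $s=0$.

Write $\bar\Delta(z,s)=\mathbb E_{y\sim q_s}\Delta(z,y)$. There are an affine function $h$, a number $\omega>0$ and outputs $z_\pm$ such that

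$$\min_z\bar\Delta(z,s)=h(s)-\omega|s|,\qquad\bar\Delta(z_\pm,s)=h(s)\mp\omega s .$$

For any $z$, write $\bar\Delta(z,s)=h(s)+\alpha_z-\omega c_zs$. Evaluating at $s=0,\pm1$ gives $\alpha_z\ge\omega\max\{0,|c_z|-1\}$. Let $\theta(z)$ be $c_z$ clipped to $[-1,1]$. Then $\bar\Delta(z,s)\ge h(s)-\omega\theta(z)s$ on $[-1,1]$.

We will construct processes $(x_t,s_t)$ with $s_t\in\{\pm1\}$, and draw the labels $y_t\sim q_{s_t}$ independently given this process. Let $\bar s(x)=\mathbb E[s_t\mid x_t=x]$ and $\theta_t=\theta(\hat z_t)$. Comparing with the policy $x\mapsto z_{\operatorname{sign}\bar s(x)}$ gives

$$R_T\ge\omega\sum_t\mathbb E\big[(\operatorname{sign}\bar s(x_t)-\theta_t)s_t\big].\tag{7}$$

We have $g^*=\mu_0+\bar s\,\mu_1$, where $\mu_0\pm\mu_1=\mathbb E_{y\sim q_{\pm1}}\varphi(y)$. In particular, $\|\mu_0\|^2+\|\mu_1\|^2\le1$.

We use kernels $k=(1+k')/2$, where $k'(x,x)\le1$ and $\bar s$ has norm at most $1$ in the RKHS of $k'$. Then $\|g^*\|_{\mathcal G}^2\le2$.

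### E.2 Independent Data

Let $N=\lceil\sqrt{6T}\rceil\ge4$ and $k'(j,j')=\mathbb 1\{j=j'\}$ on $[N]$. Take uniform inputs and $\bar s(j)=U_j/\sqrt N$, where the $U_j$ are independent fair signs. Given these signs, the pairs $(x_t,s_t)$ are i.i.d.

The current input has been seen at most $T/N$ times in expectation. By (F3) and Jensen's inequality, $\mathbb E[\theta_tU_{x_t}]\le\sqrt{3T/(2N^2)}\le1/2$. By (7), some choice of signs gives $R_T\ge\omega T/(2\sqrt N)$. This proves (a).

### E.3 Efficient Learners

**Step 1: Majority correlates with parity.** This observation was used for the hardness of agnostic learning by Kalai et al. (2008). Let $n=\lceil T^{\delta/3}\rceil$ and $m=n+1$. For $S\subseteq[n]$, define the odd integer

$$L_S(v)=\pm\Big(\sum_{i\in S}v_i+\mathbb 1\{|S|\text{ is even}\}\Big).$$

The top Fourier coefficient of majority on $2j+1$ bits has absolute value $\binom{2j}j4^{-j}\ge1/(2j+1)$. The product of this majority and the parity of its bits is unchanged when all bits are flipped, so fixing one bit to $1$ does not change its mean. We can therefore choose the sign in $L_S$ so that

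$$\mathbb E_v\big[\operatorname{sign}(L_S(v))\chi_S(v)\big]\ge1/m.\tag{8}$$

**Step 2: The process.** Set

$$P=\lceil(64mT/\tau)^{1/3}\rceil\ge4,\qquad p=1/P,\qquad N=P^2,\qquad\rho=p/(2m).$$

Let $\mathcal X=[N]\times\{\pm1\}^n$ and $k'((j,v),(j',v'))=\mathbb 1\{j=j'\}(1+\langle v,v'\rangle)/m$. Fix secrets $S_1,\dots,S_N\subseteq[n]$.

Cut time into independent blocks of length $\tau$. Each block picks a uniform group $J\in[N]$. Independently, it is *open* with probability $p$ and *closed* otherwise. Within the block, the rounds are conditionally i.i.d. We set $x_t=(J,v_t)$ with $v_t$ uniform, and give $s_t$ the conditional mean

$$\rho\,\chi_{S_J}(v_t)\ \text{ in a closed block},\qquad\frac{L_{S_J}(v_t)-(1-p)\chi_{S_J}(v_t)}{2m}\ \text{ in an open block}.$$

Both values lie in $[-1,1]$. On average the parity terms cancel, so $\bar s(j,v)=pL_{S_j}(v)/(2m)$. Its squared norm in the RKHS of $k'$ is at most $Np^2/4\le1$. Hence $A(\tau)$ holds.

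**Step 3: Small regret requires predicting parities.** Now draw the secrets independently and uniformly. In an open block, the conditional mean of $s_t$ has the sign of $L_{S_J}(v_t)$, because $|L_{S_J}|\ge1$. Open blocks therefore contribute a nonnegative amount to (7).

Let $E_t$ be the event that the group of round $t$ has had no open block, up to and including the current block. Put

$$\mathrm{adv}_t=\mathbb E\big[\mathbb 1_{E_t}\theta_t\chi_{S_J}(v_t)\big].$$

The current block is closed with probability at least $3/4$. Its group has had an earlier open block with probability at most $(T/\tau)p/N\le1/(4m)$. By (7) and (8), the regret averaged over the secrets is at least

$$\omega\rho\sum_t\Big(\frac3{4m}-\frac1{4m}-\mathrm{adv}_t\Big).\tag{9}$$

**Step 4: Reduction from LPN.** Given $T$ samples $(v_i,c_i)$, a distinguisher draws $t$ uniformly from $[T]$. It also draws the groups and types of all blocks, and the secrets of all groups other than the group $J$ of round $t$. If $E_t$ fails, it outputs a fair bit.

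Otherwise, every round $i\le t$ of group $J$ lies in a closed block. For these rounds, the distinguisher sets $x_i=(J,v_i)$ and $s_i=c_i\zeta_i$, where the $\zeta_i$ are independent signs of mean $2\rho$. It simulates the other rounds directly. It runs the learner until it outputs $\hat z_t$, and accepts with probability $(1+\theta_tc_t)/2$.

On uniform samples, $c_t$ is independent of $\theta_t$, so the acceptance probability is $1/2$. On LPN samples with secret $S_J$, we have $\mathbb E[c_i\mid v_i,S_J]=\chi_{S_J}(v_i)/2$. The simulation then has the law of Step 2, and the acceptance probability is

$$\frac12+\frac1{4T}\sum_t\mathrm{adv}_t.$$

The distinguisher has size $\operatorname{poly}(T)=\operatorname{poly}(n)$, with $(T,\tau)$ as advice. Its rational probabilities can be sampled with negligible error. Assumption LPN therefore gives $\frac1T\sum_t\mathrm{adv}_t\le1/(4m)$ for all large $T$, uniformly in $\tau$.

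**Step 5: Conclusion.** By (9), some choice of secrets gives

$$R_T\ge\frac{\omega\rho T}{4m}=\frac{\omega T}{8Pm^2}\ge\frac{\omega\,\tau^{1/3}T^{2/3}}{40\,m^{7/3}}.$$

Since $m^{7/3}=O(T^{7\delta/9})$, this is at least $\tau^{1/3}T^{2/3-\delta}$ for all large $T$. ∎
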